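# Semantically Secure Covariant Obfuscation of Transformers with Constant Blow-up in Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariant obfuscation protects LLM inference by transforming the data and the weights together, so that the server runs an ordinary model on obfuscated inputs. The main existing schemes use secret changes of basis, and a recent attack recovers almost every token from them. We prove that the paradigm can nevertheless provide semantic security, at a constant-factor cost in model size.

Under Ring-LWE and sparse LWE, every quantized transformer of width $d$ and depth $L$, with bounded activations and attention scores and $d^{\Omega(1)}$ heads, can be compiled into a transformer of the same architecture that computes on encrypted vectors. The new model has width $O(d)$, depth $O(L)$ and $O(\log d)$-bit numbers. It is reusable, and it hides the inputs, the outputs and the original weights. Its output is that of the original model with each rounding error increased from $1/2$ to at most $1/2+\eta$ quantization steps, for any fixed $\eta>0$. With depth $O(L(\log\log d)^2)$, the output is also deterministic.

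The main tool is a bootstrapping procedure that takes a constant number of layers and a constant number of neurons per encrypted value. The result is asymptotic, and its constants are far from practical.

## 1 Introduction

A client that uses a hosted language model reveals its data to the provider. Lin et al. [1] identify three constraints on any remedy that a provider would adopt:

1. **Accuracy and efficiency.** Quality and cost should stay close to those of plaintext inference.
2. **Hardware compatibility.** No special hardware should be needed.
3. **Software compatibility.** The existing inference engine, including its KV cache, should be reusable.

Homomorphic encryption offers strong privacy, but it replaces the model by a different and much larger computation. Lin et al. therefore propose *covariant obfuscation*, which changes only the weights and the encoding of the data. Their scheme, AloePri, targets constrained attackers and does not claim cryptographic security.

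Gu et al. [2] have since recovered nearly all tokens from AloePri and two related schemes. They trace the weakness to the architecture: the only changes of basis that pass through a gated FFN are permutations and scalings. This leaves open the question behind the whole approach. *Can an ordinary transformer, of about the original size, compute on data that it provably hides?*

The obstacle is that nonlinear operations are scarce in a transformer. A layer has $\Theta(d^2)$ weights but only $O(d)$ neurons. To keep the width and depth within a constant factor, encrypted computation must spend $O(1)$ neurons per value and $O(1)$ layers per operation, independently of the security parameter. This budget must cover bootstrapping and attention.

In this paper, we meet that budget. Our contributions are as follows.

- We give a weights-only compiler from transformers to semantically secure transformers, with constant blow-up in width, depth and number of heads. The parameter count, the number of arithmetic operations and the number of KV-cache entries therefore grow by constant factors. (Section 4)
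- We show how to refresh and rescale $d$ encrypted integers with $O(d)$ neurons in $O(1)$ layers. The idea is to switch to a ciphertext whose $d$ masks are sparse sums of far fewer numbers, so that only those few numbers need expensive processing. (Section 5)
- We prove that the server's whole view can be simulated from the public size parameters. No circular-security assumption is used. (Section 6)

## 2 Related Works

### 2.1 Methods based on Obfuscation

STIP [3], ConjFormer [4] and AloePri [1] transform the model by permutations, orthogonal matrices and rectangular key matrices, respectively. All three are broken in [2] when the base model is known. The repair proposed there is evaluated empirically. Nomenclator [5] compiles a homophonic cipher into the token tables and leaves the hidden states unchanged. None of these schemes is semantically secure. Our compiler is not a change of basis, so the restriction in [2] does not apply to it.

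### 2.2 Methods based on Cryptography

**Low overhead.** Fully homomorphic encryption [6] can evaluate wide circuits with polylogarithmic overhead [7]. Bae et al. [8] reduce encrypted matrix products to a constant number of plaintext products. Braverman and Newman [9] delegate matrix products interactively with small server overhead. These two results concern linear algebra only. Recent systems for encrypted generation [10, 11] use dedicated homomorphic runtimes. Gerault et al. [12] implement cryptographic primitives in ReLU networks, for an attacker who queries the network.

**Bootstrapping and sparse LWE.** The closest cryptographic result is by Jain, Lin and Saha [13]. They introduce sparse LWE and obtain constant-overhead homomorphic encryption for constant-degree polynomials. We need arbitrary depth, and hence bootstrapping, but our cost measure allows dense linear maps. Existing packed bootstrapping methods, such as [14, 15], evaluate polynomials whose degree grows with the weight of the secret key. To our knowledge, no earlier method has both constant depth and a constant number of nonlinear operations per value.

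**Borrowed techniques.** We use key switching and polynomial evaluation on ring ciphertexts [16], slot packing [17], and ciphertexts with a shared header [18, 19, 8]. Using a local pseudorandom generator to amortize cryptographic cost is due to Ishai et al. [20]. Our table lookups follow the Chinese-remainder approach to iterated products [21]. Truncating the summands of a masked value separately is familiar from [22], and linearizing softmax is familiar from [23].

## 3 Preliminaries

### 3.1 System Model

The client obfuscates the model once and sends the new weights to the server. For each token, it then sends one vector in place of the embedding and receives the final hidden state. As in other embedding-level schemes, the client looks up embeddings. It also applies the model head.

### 3.2 Threat Model

The server is honest but curious and runs in polynomial time. It sees the obfuscated weights, the obfuscated inputs and all internal states. It may know or choose the original weights and inputs.

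### 3.3 Notations

We write $\lfloor x\rceil=\lfloor x+1/2\rfloor$, applied coordinatewise. Unmarked norms are $\ell_\infty$ norms. For a power of two $N$, let $R_N=\mathbb Z[X]/(X^N+1)$. Ring elements are identified with their coefficient vectors, and $\|ab\|_1\le\|a\|_1\|b\|_1$.

The width $d$ is the asymptotic parameter, and all statements are for sufficiently large $d$. Indistinguishability is against polynomial-size circuits.

We use Linnik's theorem [24]: for $r\ge2$, the least prime congruent to $1$ modulo $r$ is at most $r^{O(1)}$.

### 3.4 Large Language Model

A *transformer* has width $d$, depth $L$, and $H$ heads of size $d_h=d/H$. It acts on $x_1,\dots,x_T\in\mathbb Z^d$, measured in quantization steps. Each layer has an attention sublayer and an FFN sublayer. Both begin with the normalization
$$\hat x=x\big/\sqrt{1+\|x\|_2^2/d}.$$

**Attention.** Let $\mathcal G_t$ be the rotary position embedding or the identity. Each head computes
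$$s_{tt'}=\langle \mathcal G_tW_q\hat x_t,\ \mathcal G_{t'}W_k\hat x_{t'}\rangle,\qquad 
h_t=\left\lfloor\frac{\sum_{t'\le t}e^{s_{tt'}}W_v\hat x_{t'}}{\sum_{t'\le t}e^{s_{tt'}}}\right\rceil .$$
The heads are concatenated, and $x_t\leftarrow x_t+\lfloor W_oh_t\rceil$.

**FFN.** With hidden size $O(d)$,
$$h_t=\lfloor \mathrm{SiLU}(W_{\rm gate}\hat x_t)\odot W_{\rm up}\hat x_t\rceil,\qquad x_t\leftarrow x_t+\lfloor W_{\rm down}h_t\rceil .$$

Gains and scale factors are absorbed into the rational weight matrices. We assume that $L$, $T$ and the magnitudes and bit lengths of the weights are bounded by a fixed polynomial in $d$.

An *$\eta$-run* is an execution in which each rounding may return any integer within $1/2+\eta$ of its argument. Such a rounding can differ from the usual one only within distance $\eta$ of a tie.

An input is *$B$-bounded* if, in every $\eta$-run, all scores and all coordinates of $x_t$, $W_v\hat x_t$, $W_{\rm gate}\hat x_t$ and $W_{\rm up}\hat x_t$ have absolute value at most $B$.

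### 3.5 Hardness Assumptions

**Assumption 1 (Ring-LWE [25], subexponential modulus).** There are $\kappa>0$ and efficiently samplable distributions $\chi_N$ on $R_N$, with coefficients bounded by $N$, such that the following holds. For all moduli $Q\le 2^{N^\kappa}$ and $s\leftarrow\chi_N$, polynomially many pairs $(a,\,as+e\bmod Q)$, with $a$ uniform and $e\leftarrow\chi_N$, are indistinguishable from uniform.

**Assumption 2 (Sparse LWE [13]).** For every constant $c$, there are constants $k$ and $\tau>0$ such that the following holds. There are efficiently computable parameters $n\le m^{1-\tau}$, $q\le\mathrm{poly}(m)$ and $1\le E\le q/m^c$. There are also efficient samplers for a matrix $A\in\mathbb Z_q^{m\times n}$ with at most $k$ nonzero entries per row, and for an integer vector $e\in[-E,E]^m$. For uniform $u\in\mathbb Z_q^n$, the vector $Au+e$ is indistinguishable from uniform given $A$.

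A uniformly random constant-sparse matrix has a small set of dependent rows with inverse-polynomial probability. As usual, the sampler must avoid such defects; see [26]. Evidence for the hardness of sparse LWE is given in [13, 27]. The reductions there do not derive the constant-$k$ case from LWE, so Assumption 2 is a separate assumption.

We may assume that $A$ has entries in $\{0,1\}$. To see this, write its entries with $O(1)$ digits in base $b=\lceil m^{\tau/2}\rceil$. Let $Gu$ list all values $ab^iu_j$, where $a$ is a digit and $i$ is a digit position. Then $A=A'G$, where $A'$ is a $0/1$ matrix with $O(k)$ ones per row and $O(m^{1-\tau/2})$ columns. Adding $A'u'$ for uniform $u'$ turns $Au+e$ into a sample for $A'$ with a uniform secret, as in [27]. It also preserves the uniform distribution.

## 4 Covariant Obfuscation

### 4.1 Definition and Main Theorem

We allow the maps of [1] to be randomized, and we measure accuracy after de-obfuscation.

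**Definition 1.** A covariant obfuscation consists of keyed algorithms for model obfuscation $\phi_\Theta$, data obfuscation $\phi_X$ and de-obfuscation $\psi_Y$. It is *private* if an efficient simulator, given only the public size parameters, is indistinguishable from it in the following experiment. The adversary chooses $\theta$ and receives $\phi_\Theta(\theta)$. It then adaptively chooses polynomially many input sequences, one position at a time, and receives their images under $\phi_X$.

The server's internal states and outputs are functions of these values, so the definition covers them too.

**Theorem 1 (Main Theorem).** Fix $B\ge1$, $\delta>0$ and $\eta\in(0,1/8]$. Under Assumptions 1 and 2, transformers with $H\ge d^\delta$ heads have a private covariant obfuscation with the following properties.

1. $\phi_\Theta(\theta)$ is a transformer as in Section 3.4, with width $O(d)$, depth $O(L)$ and $O(H)$ heads of size $d_h$. It uses one extra initial position. Its weights and activations have $O(\log d)$ bits.
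2. For every $B$-bounded input and every choice of the randomness, the de-obfuscated output is the output of an $\eta$-run of $\theta$.
3. $\phi_\Theta$ takes polynomial time. The maps $\phi_X$ and $\psi_Y$ take time $\tilde O(d)$ per token and use a key of $o(d)$ bits.

With depth $O(L(\log\log d)^2)$ instead, the output in (2) is a deterministic, efficiently computable function of $\theta$ and the input alone.

### 4.2 Composition Theorems

We obtain Theorem 1 by composing compilers through an intermediate model.

**Definition 2.** A *program* acts on a sequence of $T$ integer vectors of length $O(d)$. It applies the same steps at every position. Its *depth* is the number of steps, each of which has one of four types:

- *Affine:* $x\leftarrow Wx+b$, with integer coefficients of polynomial magnitude.
- *Product:* $(y,y',z)\leftarrow(y\odot y',z)$.
- *Division:* $x\leftarrow\lfloor x/\Delta\rceil$, for a positive integer $\Delta\le\mathrm{poly}(d)$.
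- *Moment attention* of order $j=O(1)$: $(\mathsf q,\mathsf k,\mathsf v,z)\leftarrow(\mathsf o,z)$. There are $O(H)$ heads of size $d_h$, and in each head
$$\mathsf o_t=\sum_{t'=1}^t\langle\mathsf q_t,\mathsf k_{t'}\rangle^j\,\mathsf v_{t'}.$$

The *shape* of a program is its description without the affine coefficients. In an *$\eta$-run*, divisions may return any integers within $1/2+\eta$ of the quotients. An input is *in range* if all values in all $\eta$-runs are bounded by a specified $Y\le\mathrm{poly}(d)$.

Dividing a multiple of $\Delta$ is exact in every $\eta$-run. A coordinate can therefore be carried through a division by first multiplying it by $\Delta$.

An exactly executed program can also compute $\lfloor y/b\rfloor$ and $y\bmod b$ in constant depth, for polynomially bounded $y$ and a different $b\le\mathrm{poly}(d)$ in each coordinate. Indeed, $(2y+1-b)/(2b)$ is within $1/2-1/(2b)$ of $\lfloor y/b\rfloor$. It suffices to multiply $2y+1-b$ by $\lfloor\Delta/(2b)\rceil$ and divide by a large common $\Delta$.

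**Theorem 2 (Transformers to Programs).** For each transformer there is a program of depth $O(L)$ whose shape depends only on the public parameters. Every $B$-bounded input, extended by public position features, is in range for a fixed polynomial $Y$ and tolerance $\eta/2$. On such an input, every $\eta/2$-run of the program returns the output of an $\eta$-run of the transformer.

**Theorem 3 (Encrypted Programs).** Suppose that Assumptions 1 and 2 hold and $H\ge d^\delta$. Every program $P$ of polynomial depth has a private covariant obfuscation $\tilde P$, where the simulator also receives the shape of $P$ and $Y$. The program $\tilde P$ has at most a constant times the depth of $P$, and its values are polynomially bounded. On every input in range, the exact execution of $\tilde P$ de-obfuscates to the output of an $\eta$-run of $P$.

**Theorem 4 (Programs to Transformers).** The exact execution of a program with polynomially bounded values is computed by a transformer with width $O(d)$, $O(H)$ heads of size $d_h$, $O(1)$ layers per step, and $O(\log d)$-bit weights and activations. The transformer uses public position features and one extra initial position.

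**Theorem 5 (Exact Division).** There is a program of depth $O((\log\log d)^2)$ that computes $\lfloor x/\Delta\rceil$ exactly in every $1/8$-run, for polynomially bounded $x$. All its values are polynomially bounded.

Theorem 3 is proved in Sections 5 and 6, and the other three in the appendices. All the compilers run in polynomial time.

**Proof of Theorem 1.** Apply Theorem 2, then Theorem 3 with tolerance $\eta/2$, then Theorem 4. The last compiler uses no secrets, so it preserves privacy. The client's costs are given in Section 5.3. For the deterministic variant, replace each division in the program of Theorem 2 by the program of Theorem 5 before encrypting. ∎

**Remark.** A sign test is an exact division. Theorems 3–5 therefore also evaluate layered threshold circuits and integer ReLU networks *exactly*, whenever their weights and values are polynomially bounded. The width grows by $O(1)$ and the depth by $O((\log\log d)^2)$.

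## 5 The Construction

### 5.1 Overview

Linear maps and key switching fit into dense weight matrices. Products and moment attention act coordinatewise on ring ciphertexts in Chinese-remainder form. The hard step is division, which must also remove the accumulated noise.

An ordinary LWE mask is a sum of many terms. The number of times it wraps around the modulus has a large range, and finding that number takes a polynomial of large degree for every encrypted value. We instead switch to a ciphertext
$$c\approx (q/p)\,y+A(Sa)\pmod q,$$
where $a$ is a short public header, $S$ is secret and $A$ is the sparse LWE matrix.

Every mask is now a sum of at most $k$ of the $n\ll d$ entries of $Sa$. We can afford to round each of these $n$ entries under encryption using a large lookup table. The remaining error in each coordinate is at most $k+1$, and a polynomial of constant degree corrects it.

### 5.2 Offline Model Obfuscation

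#### 5.2.1 Parameters

Pad the states of $P$ to a common length $w$ with $d\le w=O(d)$. Choose the parameters in the following order.

1. Let $p$ be the least prime congruent to $1$ modulo the first power of two exceeding $\max(4Y/\eta,2d)$.
2. Use Assumption 2 with $m=w$ and $q/E\ge pd^5$. This gives a $0/1$ matrix $A$ with at most $k=O(1)$ ones per row and $n\le d^{1-\Omega(1)}$ columns.
3. Let $\lambda=d^{\Omega(1)}$ be a power of two with $\lambda\le d^\delta$ and $n\lambda^{C_2}\le d$. The constant $C_2\ge8$ comes from Lemma 3 and depends only on $\kappa$.

#### 5.2.2 Codes and Key Switching

A *code* of an integer vector $y$, with error $\epsilon$, is a public integer vector $v$ together with a secret rational matrix $K$ such that
$$Kv\equiv y/p+\xi\pmod 1,\qquad\|\xi\|\le\epsilon .$$
The program $\tilde P$ holds $v$. The *decoder* $K$ is fixed offline, and it is the same for all positions and inputs. We always keep a coordinate equal to $1$ in $v$. We use three rules.

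- **Linearity.** A public vector is its own code, with error $0$. Codes can be concatenated. An integer affine map, even a secret one, is applied by reducing it modulo $p$ and changing only $K$. This multiplies the error by $O(pd)$.
- **Digits.** Our vectors $v$ have $O(d)$ polynomially bounded entries. Before each key switch, $\tilde P$ splits every entry into $O(1)$ digits in base $d$, and the powers of $d$ move into $K$. We may thus assume $\|v\|_1\le d^3$.
- **Lifting.** Suppose that $K'v\equiv\nu\pmod Q$ for an integer matrix $K'$ and an integer vector $\nu$. Then $K=(\lfloor Q/p\rfloor/Q)K'$ makes $v$ a code of $\nu$ with error $\|\nu\|/Q$.

Let $N\le d$ be a power of two. Let $Q$ be a product of distinct polynomially bounded primes, each different from $p$ and congruent to $1$ modulo $2N$. Then $R_N/QR_N$ is a product of prime fields. We call the components $a_\iota$ of an element $a$ its *residues*.

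**Lemma 1 (Ring Switching).** From a code of $m\in R_N$ with error at most $1/(pQ)$, a constant-depth program computes the residues of a pair $(\alpha,\beta)$ such that, for some $\mu\in R_N$,
$$\beta-\alpha s\equiv\mu\pmod Q,\qquad \mu\equiv m\pmod p,\qquad \|\mu\|\le pd^5 .$$
Here $s\leftarrow\chi_N$ is a fresh key. Several elements can be switched in parallel under the same $s$, provided that there are $O(d)$ residues in total.

*Proof.* Choose $u\in[0,p)$ with $-Qu\equiv1\pmod p$. For each column $K_i$ of the decoder, sample a uniform $\alpha_i$ and $e_i\leftarrow\chi_N$, and put
$$\beta_i=\alpha_is+p\big(e_i+\lfloor QuK_i\rceil\big)\bmod Q. \tag{1}$$
The residues of these pairs become weights. The program computes $(\alpha,\beta)=\sum_iv_i(\alpha_i,\beta_i)$, residue by residue.

Write $Kv=m/p+z+\xi$ with $z$ integral. Then $\beta-\alpha s$ is congruent modulo $Q$ to the integer vector
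$$p\sum_iv_i\big(e_i+\lfloor QuK_i\rceil\big)=Qum+pQuz+\mu,\qquad \mu=p(Qu\xi+r),$$
where $\|r\|\le d^3(N+1)$. This identity shows that $\mu$ is integral and gives the congruence modulo $Q$. Reducing it modulo $p$ gives $\mu\equiv-Qum\equiv m$. Finally, $\|Qu\xi\|\le1$ gives the size bound. ∎

#### 5.2.3 Product and Attention Obfuscation

**Lemma 2 (Constant Degree).** Let $\Phi$ be a product step, a moment-attention step, or the coordinatewise application of a constant-degree polynomial with integer coefficients in $[0,p)$. For every constant $c$ there is a constant $c'$ such that a constant-depth program turns a code of $x$ with error $d^{-c'}$ into a code of $\Phi(x)$ with error $d^{-c}$.

*Proof.* Coordinates that pass through unchanged keep their old code. The rest of $\Phi$ consists of parallel copies of one integer polynomial map $F$, of degree $D=O(1)$. For attention, a copy is one head across all positions.

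Group the copies into sets of $\lambda$, padding with zeros. Since $\lambda\le H$, this costs at most a constant factor.

Because $p\equiv1\pmod{2\lambda}$, we have $R_\lambda/pR_\lambda\cong\mathbb Z_p^\lambda$. By linearity, pack the $\lambda$ values of each variable in a group into one ring element. Apply Lemma 1 with $N=\lambda$, a single key $s$, and a prime $Q$ to be chosen below.

Write $m,\mu,\alpha,\beta$ for the resulting tuples of ring elements, indexed by variables and positions. Then $F(\mu)\equiv F(m)\pmod p$, and $F(m)$ packs the desired outputs. Each output of $F$ has polynomially many monomials with polynomially bounded coefficients. Hence $\|F(\mu)\|$ is bounded by a polynomial in $d$ that does not depend on $Q$.

Let $\mathcal L_0,\dots,\mathcal L_D$ be the Lagrange polynomials for the nodes $0,\dots,D$ over $\mathbb Z_Q$. In each residue,
$$F(\mu)_\iota=F(\beta_\iota-s_\iota\alpha_\iota)=\sum_{r=0}^D\mathcal L_r(s_\iota)\,F(\beta_\iota-r\alpha_\iota). \tag{2}$$
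The program computes the public values $F(\beta_\iota-r\alpha_\iota)$ over the integers. This takes $D+1$ evaluations of $F$ per original copy. In particular, an encrypted moment-attention head becomes $D+1$ public moment-attention heads.

By (2), $F(\mu)\bmod Q$ is a secret linear function of these values, and the function is the same at every position. Lifting and unpacking give a code with error $\mathrm{poly}(d)/Q$, where the numerator does not depend on $Q$. By Linnik's theorem, there is a polynomially bounded prime $Q>p$ with $Q\equiv1\pmod{2\lambda}$ that makes this error at most $d^{-c}$. Finally, choose $c'$ so that the error after packing is at most $1/(pQ)$. ∎

#### 5.2.4 Header Lookups

**Lemma 3 (Lookup).** Let $S\in\mathbb Z^{n\times\lambda}$ be secret, and let $F:\mathbb Z\to\mathbb Z$ be efficiently computable. Given a public, polynomially bounded $g\in\mathbb Z^\lambda$ with $\|Sg\|\le2\lambda^4$, a constant-depth program computes a code of $F(Sg)$, applied coordinatewise, with error $2^{-\lambda}$.

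*Proof.* Let $N$ be the least power of two that is at least $\lambda^{7/\kappa}$. Apply Linnik's theorem to the moduli $2N\ell$, for the first $\lambda^7$ primes $\ell$. Every resulting prime is at most $\lambda^{C_1}$, where $C_1$ depends only on $\kappa$. Each arises from $O(\log\lambda)$ values of $\ell$, so we obtain $\lambda^6$ distinct primes. Their product $Q$ satisfies
$$2^{\lambda^6}\le Q\le2^{\lambda^7}\le2^{N^\kappa}.$$
Choose $C_2\ge8$ with $N\lambda^{6+2C_1}\le\lambda^{C_2}$. Then $N$, these primes and $4\lambda^4+1$ are all at most $d<p$.

Let $\Pi$ be a polynomial of degree at most $4\lambda^4$, with integer coefficients in $[0,p)$, that agrees with $F$ modulo $p$ on $[-2\lambda^4,2\lambda^4]$.

Regard each entry $\sigma$ of $Sg$ as a constant in $R_N$. The vector $g$ is an error-free code of it, so Lemma 1 gives $(\alpha,\beta)$ and $\mu$. We have $\Pi(\mu)\equiv F(\sigma)\pmod p$ and
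$$\|\Pi(\mu)\|\le(4\lambda^4+1)\,p\,(Npd^5)^{4\lambda^4}\le2^{\lambda^5}.$$

Consider a residue $\iota$, with prime modulus $\ell$. For a fixed key, $\Pi(\mu)_\iota=\Pi(\beta_\iota-s_\iota\alpha_\iota)$ is a function of the single public integer $u=\ell\alpha_\iota+\beta_\iota\in[0,\ell^2)$. The program computes all the indicators
$$\mathbf 1[u\ge r]=1+\lfloor(u-r)/\ell^2\rfloor,\qquad 0\le r<\ell^2 .$$
Every integer-valued function of $u$ is an integer combination of them.

Chinese remaindering is linear modulo $Q$. The constant coefficient of $\Pi(\mu)\bmod Q$ is therefore a secret linear function of the indicators. Lifting gives a code with error at most $2^{\lambda^5-\lambda^6}$. The number of indicators is at most $n\lambda^{C_2}\le d$. ∎

#### 5.2.5 Division and Bootstrapping

**Lemma 4 (Bootstrapping).** Fix a constant $c_0$ and a positive integer $\Delta$. Given a code of $y\in\mathbb Z^w$ with $\|y\|\le Y$ and error at most $1/(pd)$, a constant-depth program computes a code, with error $d^{-c_0}$, of an integer vector $y'$ satisfying
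$$\|y'-y/\Delta\|\le1/2+\eta .$$
The bounds on the length and entries of the new code do not depend on the old code.

*Proof.*

**Step 1: switch to sparse masks.** Sample fresh keys $s_1,\dots,s_n\leftarrow\chi_\lambda$. Let $S\in\mathbb Z^{n\times\lambda}$ be the matrix for which $(Sa)_j$ is the constant coefficient of $as_j$. Its entries are bounded by $\lambda$.

For each column $K_i$ of the decoder, sample $a_i\in\mathbb Z_q^\lambda$ uniformly and put
$$c_i=A(Sa_i+e_i')+e_i+\lfloor qK_i\rceil\bmod q. \tag{3}$$
The entries of $e_i'$ are constant coefficients of independent samples from $\chi_\lambda$, and $e_i$ is sparse LWE noise. The pairs $(a_i,c_i)$ become weights, and the program computes $(a,c)=\sum_iv_i(a_i,c_i)\bmod q$.

For the analysis, define the rational vector $z=(c-ASa)/q$, with no modular reduction. Then, for some $Z\in\mathbb Z^w$,
$$z=\frac yp+Z+\xi,\qquad \|\xi\|\le\frac1{pd}+\frac{d^3(k\lambda+E+1)}q\le\frac2{pd}. \tag{4}$$

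**Step 2: approximate a multiple of $z$.** Let $\gamma\ge0$ be a polynomially bounded integer, and put $\Lambda=2\lambda^2$. The program computes public integer vectors $f,g$ with
$$\lfloor\Lambda\gamma a/q\rfloor=\Lambda f+g,\qquad 0\le g<\Lambda .$$
Then $\|Sg\|\le2\lambda^4$, and
$$\|\gamma Sa/q-Sf-Sg/\Lambda\|\le\lambda^2/\Lambda=1/2 .$$
Hence $Sf+\lfloor Sg/\Lambda\rceil$ is within $1$ of $\gamma Sa/q$. Since each row of $A$ has at most $k$ ones, the integer vector
$$J_\gamma=\lfloor\gamma c/q\rfloor-A\big(Sf+\lfloor Sg/\Lambda\rceil\big)$$
satisfies
$$\|J_\gamma-\gamma z\|\le k+1. \tag{5}$$
This bound does not depend on $\gamma$.

The vectors $\lfloor\gamma c/q\rfloor$ and $f$ are public, and Lemma 3 supplies a code of $\lfloor Sg/\Lambda\rceil$. By linearity, we get a code of $J_\gamma$ with error $d^{-\omega(1)}$.

**Step 3: sharpen the approximation.** Let $C=\lceil4(k+1)/\eta\rceil$. By (5), the entries of $J_{C\gamma}-CJ_\gamma$ are bounded by the constant $(C+1)(k+1)$. On this range, the map $x\mapsto\lfloor x/C\rceil$ agrees modulo $p$ with a polynomial of constant degree. Lemma 2 therefore gives a code, with any prescribed inverse-polynomial error, of
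$$G_\gamma=J_\gamma+\left\lfloor\frac{J_{C\gamma}-CJ_\gamma}{C}\right\rceil=\left\lfloor\frac{J_{C\gamma}}C\right\rceil .$$
By (5) again,
$$\|G_\gamma-\gamma z\|\le\frac12+\frac\eta4. \tag{6}$$

**Step 4: remove the wraparound.** By (4), (6) and $Y/p\le\eta/4$, we have $\|G_1-Z\|<1$. Both vectors are integral, so $G_1=Z$.

Put $M=\lfloor p/\Delta\rceil\le p$ and $y'=G_M-MG_1$. Linearity gives a code of $y'$ with the required error. Moreover,
$$\Big\|y'-\frac y\Delta\Big\|\le\|G_M-Mz\|+M\|\xi\|+Y\Big|\frac Mp-\frac1\Delta\Big|\le\frac12+\frac\eta4+\frac2d+\frac\eta8\le\frac12+\eta .$$

Only the four multipliers $1,C,M,CM$ were used. After Step 1, the program is a constant-depth computation on $(a,c)$ alone. This proves the last claim. ∎

### 5.3 Online Inference

Fix a polynomially bounded prime $Q_0\ge p^2d^6$ with $Q_0\equiv1\pmod{2\lambda}$. The client keeps two independent keys $s_{\rm in},s_{\rm out}\leftarrow\chi_\lambda$.

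**Data obfuscation.** The client reduces its vector modulo $p$ and splits it into elements $m\in R_\lambda$. For each one, it sends
$$(\alpha,\ \alpha s_{\rm in}+pe+m\bmod Q_0),$$
with a fresh uniform $\alpha$ and $e\leftarrow\chi_\lambda$. By lifting, this is a code of the input with error at most $p(\lambda+1)/Q_0\le1/(pd)$.

**De-obfuscation.** The program ends with Lemma 4 for $\Delta=1$, followed by Lemma 1 with modulus $Q_0$ and key $s_{\rm out}$. Since $Q_0>2pd^5$, the client recovers $\mu$ as the centered representative of $\beta-\alpha s_{\rm out}$. Since $p>2Y$, centered reduction modulo $p$ gives the output.

Both operations take time $\tilde O(d)$ using the number-theoretic transform.

### 5.4 Accuracy Analysis

We maintain a code, with error at most $1/(pd)$, of the current state of an $\eta$-run of $P$. Section 5.3 establishes this invariant at the start.

For a division step, apply Lemma 4. For any other step, first apply Lemma 4 with $\Delta=1$. This leaves the state unchanged and lowers the error to any prescribed inverse polynomial. Then apply linearity or Lemma 2, which restores the invariant for the new state. The input is in range, so the hypothesis $\|y\|\le Y$ holds throughout.

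All noise bounds are worst-case, so there is no failure event. Each use of Lemma 4 resets the length and magnitude of the code. Consequently, $\tilde P$ has width $O(d)$, polynomially bounded values and $O(1)$ steps per step of $P$, with constants independent of the depth. This proves Theorem 3 except for privacy.

## 6 Security Analysis

We call the pairs produced by one use of (1) or (3) a *table*. Apart from its tables, $\tilde P$ is determined by the shape of $P$ and the public parameters. In particular, the affine coefficients of $P$ enter only through decoders, and decoders enter only through tables.

**Proof of privacy in Theorem 3.** The simulator fills all tables and all input ciphertexts with uniform residues.

Order the tables as they are constructed. Each has its own fresh keys. The decoder that it encrypts depends only on $P$, $A$, $s_{\rm in}$ and the keys of earlier tables. We replace the tables by uniform values, from last to first. When a table is reached, all later tables are already uniform, so its keys occur nowhere else in the view.

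*Tables of type (1).* Since $p$ is invertible modulo $Q$, the pairs $(\alpha_i,\alpha_is+pe_i)$ are Ring-LWE samples multiplied by $p$. They are pseudorandom by Assumption 1. They remain so after adding terms independent of $s$ and the samples.

*Tables of type (3).* Apply Assumption 1 to each of the $n$ keys in turn. This replaces the vectors $Sa_i+e_i'$ by uniform vectors $u_i$, independent of each other and of the $a_i$. Then apply Assumption 2 to each column in turn. This replaces $Au_i+e_i$, and hence $c_i$, by a uniform vector.

Once all tables are uniform, $s_{\rm in}$ occurs only in the input ciphertexts. One more use of Assumption 1 makes them uniform, even for adaptively chosen messages.

There are polynomially many hybrids. Every ring has dimension $d^{\Omega(1)}$ and a modulus allowed by Assumption 1. The total advantage is therefore negligible. ∎

Privacy does not require the inputs to be $B$-bounded.

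**Remark (Using decrypted outputs).** In the depth-$O(L)$ variant, the direction of a near-tie rounding can depend on the keys. As with approximate homomorphic encryption [28], Definition 1 does not cover publishing such outputs or feeding them back as inputs.

The deterministic variant has no such restriction on $B$-bounded inputs. With an honest-but-curious server, each decrypted output can be computed from $\theta$ and the plaintext inputs without any key. The same hybrids then prove privacy for auto-regressive generation, in which the client samples each token and encrypts the next embedding.

## 7 Discussion and Future Work

**Cost.** The constant factor counts neurons, parameters and arithmetic operations. Activations grow from $O(1)$ bits to $O(\log d)$ bits, so we do not claim constant overhead in bit operations. The constants are very large, as is the width at which $\lambda$ becomes a secure dimension. We have no implementation.

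**Scope.** The bound on attention scores determines the degree of the polynomial that replaces the exponential. Scores that grow with $d$ are not covered at constant overhead, and neither is sparse expert routing. We also do not retain the token-level, one-round interface of AloePri: generation takes one round trip per token.

**Open questions.** It would be valuable to remove Assumption 2, and to decide whether deterministic rounding is possible with constant depth overhead.

## 8 Conclusion

Under Ring-LWE and sparse LWE, covariant obfuscation can be semantically secure while leaving the transformer architecture intact and increasing its width and depth by constant factors. The known attacks thus reflect a limitation of secret changes of basis, which the architecture does not force on us.

## Appendix A. Proof of Theorem 2

We represent a real number by an integer divided by a public, polynomially bounded scale. Sums and products of represented numbers are computed exactly.

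Let $\Lambda$ be a sufficiently large polynomial. The position features are $\lfloor\Lambda/t\rceil$ and the sines and cosines in $\mathcal G_t$, rounded at scale $\Lambda$. They are carried through the program.

**Continuous functions.** Fix a continuous function $\varphi$ of one or two real variables, and a bounded box. There is a constant $\zeta>0$ with the following property. Given a representation of a point $u$ in the box with error at most $\zeta$, a program can compute an integer within $1/2+\eta$ of $\varphi(u)$, using $O(1)$ steps and coordinates.

To see this, use a division to approximate $u$ on a sufficiently fine constant grid. Only constantly many grid points can occur. On them, $\lfloor\varphi\rceil$ agrees with a rational polynomial of constant degree. Evaluate its numerator and divide by the common denominator. This division is exact in every run. Uniform continuity gives the claim.

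We now simulate one sublayer. Assume inductively that its input is the state of an $\eta$-run, so that the bounds by $B$ apply.

**Normalization.** The number $u=\|x_t\|_2^2/d\in[0,B^2]$ can be represented exactly. For a large integer constant $C_0$, compute an integer $r_t$ within $1$ of $C_0/\sqrt{1+|u|}$. Then
$$r_tx_t/C_0=(1+\varepsilon_t)\hat x_t,\qquad|\varepsilon_t|\le\sqrt{1+B^2}/C_0 .$$
This error is a common scalar factor, so the weight matrices do not amplify it.

Replace each matrix $W$ by $\lfloor\Lambda W\rceil/\Lambda$, and apply $\mathcal G_t$ by multiplying with the position features. Gate, up and value coordinates are then represented with a factor $1+\varepsilon_t$ and an additive error $o(1)$. Inner products of the represented queries and keys equal
$$(1+\varepsilon_t)(1+\varepsilon_{t'})s_{tt'}+o(1).$$
The true quantities are bounded by $B$, so all these errors are $O(1/C_0)+o(1)$.

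**FFN.** Apply the continuous-function construction to $\varphi(g,u)=\mathrm{SiLU}(g)u$. For large $C_0$, this gives a vector $h_t$ allowed in an $\eta$-run.

**Attention.** In each head, put
$$a_t=\frac1t\sum_{t'\le t}e^{s_{tt'}}W_v\hat x_{t'},\qquad b_t=\frac1t\sum_{t'\le t}e^{s_{tt'}} .$$
We have $\|a_t\|\le Be^B$ and $b_t\in[e^{-B},e^B]$.

Choose a rational polynomial within $\zeta'$ of $e^s$ on $[-B-1,B+1]$. Its degree is constant. Constantly many moment-attention steps evaluate both sums with this polynomial in place of the exponential. For the second sum, use values equal to $1$.

Multiplying by the representation of $1/t$ gives $a_t$ and $b_t$ with error $O(\zeta'+1/C_0)+o(1)$. Take $\zeta'$ small and $C_0$ large, and apply the continuous-function construction to $\varphi(a,b)=a/\max(b,e^{-B})$. This gives an allowed $h_t$.

**Residual update.** In both cases $\|h_t\|\le B^2+1$. For $W=W_o$ or $W_{\rm down}$, it follows that $\lfloor\Lambda W\rceil h_t/\Lambda=Wh_t+o(1)$. A division with tolerance $\eta/2$ returns an integer vector within $1/2+\eta$ of $Wh_t$. Adding it to $x_t$ continues the $\eta$-run.

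Each sublayer takes $O(1)$ steps, $O(d)$ coordinates and $O(H)$ heads. Its values are bounded by a fixed polynomial. The original weights appear only as affine coefficients. ∎

## Appendix B. Proof of Theorem 4

Prepend a position $0$ whose program coordinates are zero. Give every position the public coordinates $t$, $f_t=\mathbf 1[t\ge1]$ and a large integer $\Omega$. Also give it the sines and cosines of $\mathcal G_t$, rounded at a large polynomial scale. After each simulated step, multiply the program coordinates by $f_t$, so that they remain zero at position $0$.

**Normalization.** Let $\tilde d=O(d)$ be the new width. The values other than $\Omega$ will be bounded by a polynomial independent of $\Omega$. Hence
$$\frac{\Omega}{\sqrt{\tilde d}}\,\hat x=\Big(1-\frac{O(\mathrm{poly}(d))}{\Omega^2}\Big)x .$$
Choose $\Omega$ last, as a sufficiently large polynomial. Every required affine form in $x$ is then a linear form in $\hat x$, up to any prescribed inverse-polynomial error. Constant terms use the coordinate $\Omega$. Rounding the weights to $O(\log d)$ bits preserves this accuracy.

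**Affine, product and division steps.** We have $|\mathrm{SiLU}-\mathrm{ReLU}|\le1$. For integer affine forms $\ell,\ell'$ and a large polynomial $\Lambda$, the value $\mathrm{SiLU}(\Lambda\ell)\,\ell'/\Lambda$ is therefore within $1/4$ of $\mathrm{ReLU}(\ell)\ell'$. After rounding, a hidden neuron equals $\mathrm{ReLU}(\ell)\ell'$ exactly.

Taking $\ell=1$ gives affine forms. The identity $\ell\ell'=\mathrm{ReLU}(\ell)\ell'-\mathrm{ReLU}(-\ell)\ell'$ gives products. The rounding after $W_{\rm down}$ gives
$$\lfloor y/\Delta\rceil=\lfloor(4y+1)/(4\Delta)\rceil,$$
whose argument on the right is at least $1/(4\Delta)$ from a tie. To overwrite a coordinate, include its negative in the residual update.

**Moment attention.** First use product steps to apply $\mathcal G_t^{-1}$ to the queries and keys, at any prescribed inverse-polynomial accuracy. This cancels the position embedding.

Fix a head, and write $s_{tt'}=\langle\mathsf q_t,\mathsf k_{t'}\rangle$. Let $V\le\mathrm{poly}(d)$ bound $t$, $|s_{tt'}|$ and $\|\mathsf v_{t'}\|$. For $r=0,\dots,j$ and a large polynomial $\Lambda$, put
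$$U_r=\sum_{t'=1}^te^{rs_{tt'}/\Lambda}\,\mathsf v_{t'},\qquad Z_r=1+\sum_{t'=1}^te^{rs_{tt'}/\Lambda}.$$

Position $0$ has zero key and value. A softmax head with queries $r\mathsf q_t/\Lambda$ therefore returns $U_r/Z_r$. A second head, with the same scores and values $1-f_{t'}$, returns $1/Z_r$.

Let $\varepsilon_r=1-(t+1)/Z_r=O(V/\Lambda)$, and define
$$U_r^*=(t+1)\,\frac{U_r}{Z_r}\sum_{i=0}^j\varepsilon_r^i=U_r\big(1-\varepsilon_r^{j+1}\big).$$
Since $U_r=O(V^2)$, we obtain
$$\begin{aligned}
\Lambda^j\sum_{r=0}^j(-1)^{j-r}\binom jrU_r^*
&=\sum_{t'=1}^t\big(\Lambda(e^{s_{tt'}/\Lambda}-1)\big)^j\,\mathsf v_{t'}+O(V^{j+3}/\Lambda)\\
&=\sum_{t'=1}^ts_{tt'}^j\,\mathsf v_{t'}+O(V^{j+3}/\Lambda).
\end{aligned}$$
Choose $\Lambda$ so that the final error is below $1/8$.

The left side is an integer polynomial of constant degree in $t$ and the head outputs. Scale the values by a much larger polynomial $\Lambda'$. The rounded head outputs, written to scratch coordinates, then determine the unscaled outputs to within $1/\Lambda'$. For large $\Lambda'$, this changes the polynomial by less than $1/8$.

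Clear denominators, evaluate the polynomial by affine and product steps, and divide. The result is exactly the integer vector $\mathsf o_t$.

Each moment-attention head uses $2(j+1)$ softmax heads, and each step uses $O(1)$ sublayers. Unneeded sublayers have zero output matrices. ∎

## Appendix C. Proof of Theorem 5

We work on one coordinate, using $O(1)$ scratch coordinates. Every division below may err by up to $5/8$. Integer functions on a constant range are evaluated exactly by interpolation, as in Appendix A.

**Zero test.** Suppose that $|y|\le2^s$, and let $b=2^{\lceil s/4\rceil}$. Three successive divisions by $b$, with their remainders, give
$$y=y_0+y_1b+y_2b^2+y_3b^3,\qquad|y_i|\le b .$$
If $y=0$, all four digits are zero, because a division of $0$ must return $0$. Thus $y'=\sum_iy_i^2$ vanishes exactly when $y$ does. Also $y'\le4b^2\le2^{s/2+4}$. After $O(\log s)$ repetitions the range is constant, and interpolation gives $\mathbf 1[y=0]$.

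**Sign test.** Let $b=2^{\lceil s/2\rceil}$. One division gives $y=bu+y_0$ with $|u|\le b$ and $|y_0|<b$. The integer
$$y'=u+\mathbf 1[u=0]\,y_0$$
has the same sign as $y$, and $|y'|\le2^{s/2+1}$. After $O(\log s)$ repetitions, each containing one zero test, the range is constant. The sign is therefore computed in depth $O(\log^2s)$.

**Division.** Let $u$ be the result of an inexact division of $y$ by $\Delta$. Since $|u-y/\Delta|<1$,
$$\lfloor y/\Delta\rceil=u+\mathbf 1[2y\ge(2u+1)\Delta]-\mathbf 1[2y<(2u-1)\Delta].$$
Two sign tests with $s=O(\log d)$ evaluate this expression. All intermediate values are polynomially bounded. ∎
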